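\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\lhs}{\mathit{lhs}}
\newcommand{\rhs}{\mathit{rhs}}
\newcommand{\bag}{\mathit{bag}}
\newcommand{\child}{\mathit{child}}
\newcommand{\success}{\mathit{success}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Fd}{\mathit{Fd}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Ord}{\mathit{Ord}}
\newcommand{\lin}{\mathsf{in}}
\newcommand{\lout}{\mathsf{out}}

\title{The Size of Monadic Datalog Programs for Primality\\
and 3-Colorability over Bounded Treewidth}
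\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottlob, Pichler and Wei showed that MSO queries over structures of bounded treewidth can be written as monadic datalog programs which receive a tree decomposition along with the structure and run in time proportional to program size times data size. They gave hand-made programs for 3-Colorability and for PRIMALITY (is an attribute of a relational schema part of a key?). We ask how small such programs can be, as a function of the width $w$ of the decomposition.

Up to factors polynomial in $w$, the answer for 3-Colorability is $3^w$. For PRIMALITY, under their convention that a bag containing a functional dependency also contains its right-hand side, the answer is $w!/(\ln 2)^w$, the order of growth of the ordered Bell numbers. Their program expands to more than $3^w w!$ monadic rules. The lower bounds need no complexity assumption. They allow rule bodies of any length and shape, with negation of extensional atoms whose variables are connected in the body. The matching program for PRIMALITY lies in the linear-time fragment and finds all prime attributes. It treats branch nodes by a signed sum over chains of closed sets. Programs whose rules have the form of tree automaton transitions cannot be this small: up to a polynomial factor, they need at least $w!/(\ln 1.5)^w$ rules.
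\end{abstract}

\section{Introduction}

By Courcelle's Theorem \cite{Cou}, every property expressible in Monadic Second Order logic (MSO) is decidable in linear time on structures of bounded treewidth. The usual proof builds a tree automaton, which is often too large to be of use. Gottlob, Pichler and Wei \cite{GPW} proposed monadic datalog as an alternative. They translated every unary MSO query into a \emph{quasi-guarded} monadic program $\PP$ over the structure and its tree decomposition, and they showed that such a program is evaluated in time $O(|\PP|)$ per unit of data. In this bound, the whole cost of the width $w$ is paid in the size of the program.

The generic translation gives huge programs, so the second half of \cite{GPW} constructs programs by hand for two problems. One is 3-Colorability. The other is PRIMALITY, which underlies the test for third normal form (see also \cite{GPW06,GPW10}). Written out in monadic form, the first program has size $3^w w^{O(1)}$. The second guesses the order in which the attributes of a bag are derived, and its rule for branch nodes alone stands for more than $3^w w!$ monadic rules.

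In this work we determine how far these two programs can be improved. Let $\Theta^*$, $O^*$ and $\Omega^*$ hide factors polynomial in $w$. We prove that the smallest monadic datalog programs have size
\[
\Theta^*(3^w)\ \text{ for 3-Colorability}
\qquad\text{and}\qquad
\Theta^*\!\left(\frac{w!}{(\ln 2)^w}\right)\ \text{ for PRIMALITY.}
\]
The second bound refers to decompositions in which every bag containing a functional dependency also contains its right-hand side, as required in \cite{GPW}. Without this requirement we obtain $w!\,2^{\Theta(w)}$. Programs may negate extensional atoms whose variables are connected through positive atoms, which includes the use of negation in the translation of \cite{GPW}. The lower bounds do not assume quasi-guardedness, while the upper bounds are attained by quasi-guarded programs. Thus the first program of \cite{GPW} is essentially optimal. In the second, the factorial is unavoidable, but the base $3$ can be lowered to $1/\ln 2=1.44\ldots$ and no further.

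Lower bounds on the \emph{running time} are known for MSO evaluation in general \cite{FG,LPSXZ}, for 3-Colorability with base $3$ \cite{LMS}, and for normal logic programs, where derivation orders cost $2^{\Omega(w\log w)}$ \cite{Hec}. All of these rest on complexity assumptions, and a refutation of one such assumption, the Exponential Time Hypothesis, has recently been announced (see \cite{KPSXZ}). Unconditional bounds are known for tropical circuits \cite{Kor,KN}. The work closest to ours is by Chen, Reidl, Rossmanith and S\'anchez Villaamil \cite{CRRS}. They showed that a machine which reads the decomposition \emph{once} cannot decide 3-Colorability in space $O((3-\varepsilon)^w\log n)$. We use the same kind of counting, namely the fooling set for set disjointness \cite{KuN}. For PRIMALITY we know of no earlier lower bound in terms of $w$, and of no improvement on \cite{GPW}. The proofs have to deal with three difficulties:
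\begin{itemize}
\item A datalog program is not a one-pass machine. Facts travel in both directions, and long rules need not translate into small two-way automata (cf.\ \cite{ABMS}). A cut of the decomposition may be within reach of about $|\PP|^2$ facts, so counting these facts gives only the square root of the true bound. We show that they are determined by $O(w|\PP|)$ bits.
\item Linear orders of a bag carry too much information. It suffices to record how the derivation alternates between the two sides of the bag. This leads to ordered partitions, and we show that a polynomial fraction of them is needed.
\item Small tables do not yet give a small program. If the rules are tree automaton transitions, as in the hand-made programs of \cite{GPW}, then PRIMALITY needs $\Omega^*(w!/(\ln 1.5)^w)$ rules, where $1/\ln1.5=2.46\ldots$ We get below this bound by a change of basis which turns the combination of two tables into a pointwise product. This strategy comes from fast subset convolution \cite{BHKK,RBR}. The basis needed here consists of chains of closed sets.
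\end{itemize}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:sched} contains the combinatorics of ordered partitions. In Section~\ref{sec:size} we prove a general lower bound and a general upper bound on program size, and in Section~\ref{sec:work} we apply them to the two problems. Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Relational Schemas and Primality}

A \emph{schema} $(R,F)$ consists of attributes $R$ and functional dependencies (FDs) $F$. Each FD $f$ has a possibly empty left-hand side $\lhs(f)\subseteq R$ and a right-hand side $\rhs(f)\in R$. A set $Y\subseteq R$ is \emph{closed} if $\lhs(f)\subseteq Y$ implies $\rhs(f)\in Y$ for all $f$. We write $X^+$ for the least closed superset of $X$. A \emph{key} is a minimal $X$ with $X^+=R$, and the members of keys are the \emph{prime} attributes. We use the following criterion \cite[Example 2.6]{GPW}:
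\begin{equation}\label{eq:prime}
a\text{ is prime iff there is a closed set $Y$ with $a\notin Y$ and }(Y\cup\{a\})^+=R.
\end{equation}
A schema is represented as a structure with domain $R\cup F$ over $\tau=\{\mathit{att},\mathit{fd},\mathit{lh},\mathit{rh}\}$, where $\mathit{lh}(b,f)$ means $b\in\lhs(f)$ and $\mathit{rh}(b,f)$ means $b=\rhs(f)$. In the \emph{decision problem}, one more unary predicate marks the attribute to be tested. The \emph{enumeration problem} asks for all prime attributes. A program for the latter solves the former after adding one rule. A graph is represented by its edge relation.

\subsection{Tree Decompositions}

A tree decomposition of a $\tau$-structure $\A$ is a rooted tree with a \emph{bag} of elements at each node, such that the arguments of each fact share a bag and the bags containing any given element form a nonempty subtree. All inputs come with a \emph{normalized} decomposition of width $w$ \cite[Definition 2.3]{GPW}. Its bags are tuples of $w+1$ distinct elements. A \emph{branch node} has two children, both with the same tuple as the node. Every other internal node has one child, whose tuple arises by a permutation or by replacing the entry at position $0$ with a different element. We exclude the identity permutation, so that a rule can tell these nodes from branch nodes. Identity permutations can always be removed by contracting edges. Throughout, $w\geq7$.

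The structure $\A_{td}$ extends $\A$ by the nodes of the tree and the relations $\mathit{root}$, $\mathit{leaf}$, $\child_1$, $\child_2$ and $\bag$. Here $\child_i(s',s)$ says that $s'$ is the $i$-th child of $s$, and $\bag(s,a_0,\dots,a_w)$ gives the tuple at $s$.

A set of elements of a schema is \emph{rhs-closed} if it contains $\rhs(f)$ whenever it contains $f$. A decomposition is rhs-closed if all its bags are. This is the requirement made in \cite[Section 5.2]{GPW}. Normalization preserves it if attributes enter a bag before FDs and leave it after FDs.

\subsection{Datalog}
\label{sec:datalog}

A \emph{monadic program} is a finite set of constant-free datalog rules whose intensional predicates have arity at most $1$. Every variable of a rule occurs in a positive body atom. Two variables are \emph{connected} if a sequence of positive body atoms, each sharing a variable with the next, leads from one to the other. A body may contain negated extensional atoms whose variables are pairwise connected. The semantics is the least fixpoint, and a program \emph{accepts} if it derives the $0$-ary fact $\success$. The \emph{size} $|\PP|$ is the number of occurrences of predicate symbols and variables. A program for width $w$ must be correct for every decomposition of the kind under consideration.

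A program is \emph{quasi-guarded} if every rule has an extensional body atom whose instantiation determines the values of all variables of the rule. Such a program can be evaluated on $\A_{td}$ in time $O(|\PP|\cdot|\A_{td}|)$ \cite[Theorem 4.4]{GPW}.

Apart from this evaluation bound, running times refer to multitape Turing machines. With merge sort, these machines sort $N\leq 2^{n^{O(1)}}$ records of $n^{O(1)}$ bits in time $Nn^{O(1)}$.

\section{Derivation Schedules}
\label{sec:sched}

An \emph{ordered partition} of a set $Z$ is a sequence $(P_1,\dots,P_r)$ of disjoint nonempty \emph{blocks} with union $Z$. We write $P_{<i}=P_1\cup\dots\cup P_{i-1}$. The number of ordered partitions of a $k$-set is the \emph{ordered Bell number} $B(k)$. Clearly $B(k)\geq kB(k-1)$, and it is well known \cite{FS} that
\[
B(k)\sim \frac{k!}{2(\ln2)^{k+1}}.
\]

\begin{definition}
A \emph{schedule} $\sigma$ on $Z$ is an ordered partition whose blocks are labelled $\lin$ or $\lout$, such that adjacent blocks have different labels. Exchanging the two labels gives the schedule $\bar\sigma$. We put
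\[
I(\sigma)=\{\,P_{<i}\to z \mid z\in P_i \text{ and $P_i$ is labelled }\lin\,\}.
\]
A set of FDs over $Z$ is \emph{complete} if no proper subset of $Z$ is closed under it.
\end{definition}

A $k$-set has $2B(k)$ schedules for $k\geq1$, and the empty set has one. The definition gives, for every $C\subsetneq Z$:
\begin{equation}\label{eq:closed}
C\text{ is closed under $I(\sigma)$ iff the first block of $\sigma$ not contained in $C$ is labelled }\lout.
\end{equation}
In particular, $I(\sigma)\cup I(\bar\sigma)$ is always complete.

\begin{example}
Let $\sigma$ have the blocks $a$, $bc$, $de$ with labels $\lin,\lout,\lin$. Then $I(\sigma)=\{\emptyset\to a,\ abc\to d,\ abc\to e\}$ and $I(\bar\sigma)=\{a\to b,\ a\to c\}$. Think of $abcde$ as a bag. The subtree below it derives $a$, the rest of the schema answers with $b$ and $c$, and the subtree finishes with $d$ and $e$. This one schedule stands for four linear orders.
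\end{example}

The first lemma shows that few further identifications are possible.

\begin{lemma}\label{lem:identity}
Let $|Z|=k\geq2$. There is a set $M$ of at least $B(k)/k^3$ schedules on $Z$, each using both labels, such that for $\sigma,\rho\in M$ the set $I(\sigma)\cup I(\bar\rho)$ is complete iff $\sigma=\rho$.
\end{lemma}

\begin{proof}
Let $\In(\sigma)$ be the union of the $\lin$-blocks. Let $\Ord(\sigma)$ consist of the pairs $(y,z)$ with $y\notin\In(\sigma)$, $z\in\In(\sigma)$ and $y$ in an earlier block than $z$. These two sets determine $\sigma$. Indeed, they fix the relative order of differently labelled elements, and two equally labelled elements lie in different blocks iff an element with another label lies between them.

There are $2B(k)-2\geq B(k)$ schedules using both labels, and the pair $(|\In(\sigma)|,|\Ord(\sigma)|)$ takes at most $k^3$ values on them. Let $M$ be a largest set on which it is constant.

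Suppose that $\sigma,\rho\in M$ and $I(\sigma)\cup I(\bar\rho)$ is complete. Every element must be a right-hand side. Hence $\In(\rho)\subseteq\In(\sigma)$, so these sets are equal, and every element is the right-hand side of exactly one FD. If $(y,z)\in\Ord(\sigma)\setminus\Ord(\rho)$, then the FD for $z$ has $y$ on its left and the FD for $y$ has $z$ on its left. Then $Z\setminus\{y,z\}$ would be closed. So $\Ord(\sigma)\subseteq\Ord(\rho)$, equality holds again, and $\sigma=\rho$.
\end{proof}

At a branch node three parts of the schema meet, so we have to test three schedules for completeness. A \emph{chain} on $Z$ is a possibly empty set of proper subsets of $Z$ which is linearly ordered by inclusion. There are as many chains as schedules. Define the matrix $E_Z$ by $E_Z(\sigma,\gamma)=1$ if all members of the chain $\gamma$ are closed under $I(\sigma)$, and $E_Z(\sigma,\gamma)=0$ otherwise. The next identity is a form of Philip Hall's expression for the M\"obius function \cite{Sta}; see \cite{LS} for related factorizations of communication matrices.

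\begin{lemma}\label{lem:sum}
For schedules $\sigma_1,\sigma_2,\sigma_3$ on $Z$, the sum
$\sum_\gamma(-1)^{|\gamma|}E_Z(\sigma_1,\gamma)E_Z(\sigma_2,\gamma)E_Z(\sigma_3,\gamma)$
is $1$ if $I(\sigma_1)\cup I(\sigma_2)\cup I(\sigma_3)$ is complete, and $0$ otherwise.
\end{lemma}

\begin{proof}
A chain contributes iff its members are closed under the union. If the union is complete, only the empty chain does. Otherwise the least closed set is a proper subset of $Z$, and adding or removing it pairs off the contributing chains with opposite signs.
\end{proof}

To use this identity we must multiply by $E_Z$ without listing its nonzero entries.

\begin{lemma}\label{lem:dag}
Let $|Z|=k\leq n$ with $n\geq2$. There is an acyclic digraph with a source for every schedule $\sigma$ and a sink for every chain $\gamma$, in which the number of paths from $\sigma$ to $\gamma$ is $E_Z(\sigma,\gamma)$. It has $B(k)n^{O(1)}$ vertices, out-degree $O(n)$ and depth $O(n^2)$. The successors of a vertex can be computed in time $n^{O(1)}$.
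\end{lemma}

\begin{proof}
We choose the members of a chain from the largest to the smallest, and forget the part of the schedule which no longer matters. Let $\sigma=(P_1,\dots,P_r)$ be a schedule on a set $C$, let $C'\subsetneq C$ be closed under $I(\sigma)$, and let $P_i$ be the first block not contained in $C'$. By (\ref{eq:closed}), $P_i$ is an $\lout$-block. Let $\sigma|C'$ be the schedule on $C'$ consisting of $P_1,\dots,P_{i-1}$ and, if it is nonempty, the $\lout$-block $C'\setminus P_{<i}$.

A set $C''\subsetneq C'$ is closed under $I(\sigma)$ iff it is closed under $I(\sigma|C')$. Indeed, if $P_{<i}\not\subseteq C''$, then the first block not contained in $C''$ is the same in both schedules. Otherwise it is an $\lout$-block in both.

The \emph{main vertices} are the pairs $(\gamma,\sigma)$, where $\gamma$ is a chain and $\sigma$ is a schedule on the least member $C$ of $\gamma\cup\{Z\}$. Those with $\gamma=\emptyset$ are the sources. Each main vertex has an edge to the sink $\gamma$. A \emph{step} leads from $(\gamma,\sigma)$ to $(\gamma\cup\{C'\},\sigma|C')$, for any $C'\subsetneq C$ closed under $I(\sigma)$. By the previous paragraph, there is exactly one way to get from source $\sigma$ to sink $\gamma$ if $E_Z(\sigma,\gamma)=1$, and none otherwise.

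We realize the steps by paths through shared auxiliary vertices. Fix an order on $Z$. For each $\lout$-block $P_i$ of $\sigma$, an edge leads from $(\gamma,\sigma)$ to
\[
(\gamma;\ P_1,\dots,P_{i-1};\ V,W,X,X';\ \varepsilon),
\]
where $V=P_i$, $W=P_{i+1}\cup\dots\cup P_r$, $X=X'=\emptyset$ and $\varepsilon=0$. While $V\cup W\neq\emptyset$, an auxiliary vertex has two successors, obtained by moving the least element of $V\cup W$ to $X$ or to $X'$. A move from $V$ to $X'$ sets $\varepsilon=1$. If $V\cup W=\emptyset$ and $\varepsilon=1$, an edge leads to the main vertex for $C'=P_{<i}\cup X$. The bit $\varepsilon$ certifies that $P_i\not\subseteq C'$. Hence the paths between consecutive main vertices correspond bijectively to the steps.

A vertex is described by an ordered partition of $Z$, together with $O(1)$ numbers up to $n$ and $O(1)$ bits. For an auxiliary vertex, the partition lists $P_1,\dots,P_{i-1}$, the nonempty sets among $V,W,X,X'$, and the differences of consecutive members of $\gamma\cup\{Z\}$. The numbers say where each of these parts begins. Main vertices and sinks are described likewise. This bounds the number of vertices. Finally, a path has at most $k$ steps of at most $k+2$ edges each, and one more edge to a sink.
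\end{proof}

Now let $Z_1,\dots,Z_p$ be disjoint sets, and let $\mathcal S$ be the set of tuples $\sigma=(\sigma_1,\dots,\sigma_p)$ with $\sigma_j$ a schedule on $Z_j$. For $T',T''\subseteq\mathcal S$, let $T'*T''$ be the set of all $\sigma\in\mathcal S$ for which there are $\sigma'\in T'$ and $\sigma''\in T''$ such that $I(\sigma'_j)\cup I(\sigma''_j)\cup I(\bar\sigma_j)$ is complete for every $j$.

\begin{lemma}\label{lem:join}
Let $n\geq2$ bound $p$ and $\sum_j|Z_j|$. Then $T'*T''$ can be computed in time $|\mathcal S|\,n^{O(1)}$.
\end{lemma}

\begin{proof}
Let $E=E_{Z_1}\otimes\dots\otimes E_{Z_p}$, and let $t',t''$ be the characteristic row vectors of $T',T''$. By Lemma~\ref{lem:sum}, the number of suitable pairs $(\sigma',\sigma'')$ for $\sigma$ is
\[
\sum_{\gamma=(\gamma_1,\dots,\gamma_p)}(-1)^{|\gamma_1|+\dots+|\gamma_p|}\,(t'E)(\gamma)\,(t''E)(\gamma)\,E(\bar\sigma,\gamma).
\]
So all these numbers are obtained by two multiplications by $E$, a signed pointwise product, and one multiplication by the transpose of $E$. We output the $\sigma$ whose number is nonzero.

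We multiply by $E$ one coordinate at a time. After sorting, coordinate $j$ requires at most $|\mathcal S|/B(|Z_j|)$ separate multiplications by the square matrix $E_{Z_j}$. For each of them, put the entries of the vector on the sources of the digraph of Lemma~\ref{lem:dag}. In each of $O(n^2)$ rounds, every vertex passes its value on to all its successors, arriving values are added, and the sinks accumulate what they receive. Reversing the edges gives the transpose. The edge list is generated by breadth-first search from the sources. A round of this search or of the multiplication takes a constant number of scans and sorts of $B(|Z_j|)n^{O(1)}$ records. The digraph has $2^{n^{O(1)}}$ paths, so all integers have $n^{O(1)}$ bits.
\end{proof}

\section{The Size of Monadic Programs}
\label{sec:size}

We first prove a lower bound for structures in which two variable parts are separated by a long, narrow and fixed middle part.

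\begin{definition}
A \emph{$(d,h)$-corridor} over a finite set $M$ is a family of structures $\DD_{\alpha,\beta}$, for $\alpha,\beta\subseteq M$, with domains $L_\alpha\uplus C\uplus L'_\beta$, such that:
(1) The substructure induced by $L_\alpha\cup C$ does not depend on $\beta$, and the one induced by $C\cup L'_\beta$ does not depend on $\alpha$.
(2) The set $C$ has a fixed partition into layers $1,\dots,h$ of at most $d$ elements each. If $L_\alpha$ is taken as layer $0$ and $L'_\beta$ as layer $h+1$, then the layers of any two arguments of a fact differ by at most $1$.
\end{definition}

\begin{theorem}\label{thm:corridor}
Let $(\DD_{\alpha,\beta})$ be a $(d,h)$-corridor over $M$. Let $\PP$ be a monadic program with $|\PP|\leq h$ which accepts $\DD_{\alpha,\beta}$ iff $\alpha\cap\beta\neq\emptyset$. Then $|\PP|\geq|M|/(2d+1)$.
\end{theorem}

\begin{proof}
Let $m=|\PP|$. In each rule, consider the classes of connected variables which do not contain the head variable. Replace the literals on each such class by a fresh $0$-ary atom, and add a rule deriving this atom from these literals. In the resulting equivalent program, the variables of each rule $r$ are connected by positive extensional atoms. If $\ell_r$ is their number, then $\sum_r\ell_r\leq m$. There are at most $m$ predicates of arity $0$.

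Call a ground instance of a rule \emph{admissible} if its extensional literals are true. The layers of the elements in an admissible instance of $r$ differ by less than $\ell_r\leq h$. Hence the instance lies within $L_\alpha\cup C$ or within $C\cup L'_\beta$.

We \emph{mark} all $0$-ary atoms. Moreover, for each rule $r$ with a unary head predicate $Q$, we mark the atoms $Q(c)$ with $c$ in the first $\ell_r$ or the last $\ell_r$ layers of $C$. At most $m+2d\sum_r\ell_r\leq(2d+1)m$ atoms are marked.

Let $J_\alpha$ be the set of intensional facts in the least fixpoint on $\DD_{\alpha,M\setminus\alpha}$. It does not contain $\success$. Write $J_\alpha|X$ for its $0$-ary facts together with its facts about elements of $X$. We claim that \emph{the marked facts of $J_\alpha$ determine $J_\alpha|C$}. Let $J$ be the closure of these facts under the admissible instances that lie within $C$. These instances do not depend on $\alpha$, and clearly $J\subseteq J_\alpha|C$. For the converse we use induction on derivations. Let $Q(c)$ with $c\in C$ be derived by an instance of $r$. If the instance lies within $C$, then its intensional body atoms are in $J$ by induction, and so is $Q(c)$. Otherwise $c$ is fewer than $\ell_r$ layers away from layer $0$ or layer $h+1$, so $Q(c)$ is marked. This proves the claim.

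Suppose that $(2d+1)m<|M|$. Then there are $\alpha\neq\beta$ with $J_\alpha|C=J_\beta|C$, say with $\alpha\not\subseteq\beta$. On $\DD_{\alpha,M\setminus\beta}$ consider the set of facts
\[
J_\alpha|(L_\alpha\cup C)\ \cup\ J_\beta|(C\cup L'_{M\setminus\beta}).
\]
It agrees with $J_\alpha$ on $L_\alpha\cup C$ and with $J_\beta$ on $C\cup L'_{M\setminus\beta}$. Every admissible instance lies within one of these two parts, so the set is closed under all rules. It does not contain $\success$, although $\alpha$ meets $M\setminus\beta$. This is a contradiction.
\end{proof}

We now build corridors from graphs and schemas. Only a constant amount of width may be wasted, since each unit of width costs a factor of order $w$ in $B(w)$.

Let $t=w-3$. A \emph{gadget} is a graph or a schema with $t$ distinguished vertices or attributes, its \emph{terminals}, and with a path decomposition of the following kind. Every bag consists of the terminals and at most four further elements. The first and the last bag contain only the terminals. Consecutive bags differ by adding or removing one element. For schemas, the bags are rhs-closed.

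For gadgets $G$ and $H$, the structure $G\bowtie_hH$ has rows $(x^j_1,\dots,x^j_t)$ for $j=0,\dots,h$. Row $0$ is identified with the terminals of $G$, and row $h$ with those of a disjoint copy of $H$. Each pair $x_i^{j-1},x_i^j$ is joined by a \emph{link} consisting of two new elements. For graphs these are two adjacent vertices, both adjacent to $x_i^{j-1}$ and $x_i^j$. For schemas they are the FDs $x_i^{j-1}\to x_i^j$ and $x_i^j\to x_i^{j-1}$. A link says precisely that its two ends have the same color, or that a closed set contains both or neither.

\begin{lemma}\label{lem:gadget}
Let $G_\alpha$ and $H_\beta$, for $\alpha,\beta\subseteq M$, be gadgets which all induce the same structure on their terminals. For every $h\geq1$ there is an $(O(w),h)$-corridor in which $\DD_{\alpha,\beta}$ has the form $\A_{td}$, where $\A$ is $G_\alpha\bowtie_hH_\beta$ with some additional isolated vertices or attributes. The decomposition is a normalized path of width $w$, and for schemas it is rhs-closed.
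\end{lemma}

\begin{proof}
Concatenate the decomposition of $G_\alpha$, then $h$ \emph{rounds}, and then the decomposition of $H_\beta$. In round $j$ we do the following for $i=1,\dots,t$: add $x^j_i$, add the two link elements, remove them, and remove $x^{j-1}_i$. All bags have at most $t+4=w+1$ elements, and for schemas they are rhs-closed.

To normalize, fill the first bag with four isolated \emph{dummy} elements. An added element takes the place of a dummy, and a removed element is replaced by a fresh dummy. At the end of each round, and once more at the end of the path, replace the four dummies by fresh ones. Insert a permutation whenever the entry to be replaced is not at position $0$. After renaming dummies and, if necessary, one more permutation, the tuple from which round $1$ starts is the same for all $\alpha$.

Let layer $j$ consist of the $O(w)$ nodes and elements created in round $j$. Let $L_\alpha$ and $L'_\beta$ consist of those created before and after the rounds. All entries of the last bag of a round were created in that round. So the bag of a node in layer $j$ contains only elements of layers $j-1$ and $j$. Both conditions on a corridor follow.
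\end{proof}

Isolated elements affect neither 3-colorability nor the primality of other attributes, and we ignore them from now on.

For the upper bounds we turn computations on tables into programs. A \emph{two-pass scheme} assigns strings $\mathit{up}(s)$, $\mathit{down}(s)$ and a set of selected bag positions to every node $s$. The string $\mathit{up}(s)$ is computed from the $\mathit{up}$-strings of the children. The string $\mathit{down}(s)$ is computed from the $\mathit{down}$-string of the parent and the $\mathit{up}$-string of the sibling, as far as these exist. The selection is computed from $\mathit{up}(s)$ and $\mathit{down}(s)$. Each computation also receives the equalities and $\tau$-atoms that hold among the bag entries of the nodes involved. The machines performing these computations do not depend on $w$.

\begin{theorem}\label{thm:compile}
Suppose that, for width $w$, each computation of a two-pass scheme takes at most $m\geq2$ steps. Then a quasi-guarded monadic program of size $m\,(w\log m)^{O(1)}$ defines the set of selected elements. The same holds for a decision given by a bit of the $\mathit{up}$-string of the root.
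\end{theorem}

\begin{proof}
By Pippenger and Fischer \cite{PF}, $m$ steps of a fixed multitape Turing machine are simulated by a Boolean circuit with $O(m\log m)$ gates. Pad all strings to a fixed length and take one circuit over AND and NOT for each of the following cases. For $\mathit{up}$, a node $v$ has zero, one or two children. For $\mathit{down}$, it is the root, an only child, or the first or second child of a branch node. The selection is one more case. Each case is recognized by a conjunction $\chi$ of literals which names the nodes involved and their bags. For example, $v$ has the only child $v'$ iff
\[
\bag(v,\bar x),\ \child_1(v',v),\ \bag(v',\bar y),\ \neg\bag(v',\bar x).
\]
We use the standard two-rail encoding. Each gate $g$ gets unary predicates $g^0,g^1$ for its two values. A gate $g=a\wedge b$ has the rules
\[
g^1(v)\leftarrow\chi,a^1(v),b^1(v).\qquad
g^0(v)\leftarrow\chi,a^0(v).\qquad
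g^0(v)\leftarrow\chi,b^0(v).
\]
A NOT gate exchanges the superscripts. Output gates are copied to pairs of predicates which hold the bits of $\mathit{up}(v)$ and $\mathit{down}(v)$. An input gate copies such a bit from the appropriate node, or tests a $\tau$-atom by a positive and a negated literal. The equality $x_i=y_j$ is tested likewise, using the atom $\bag(v',\bar y)$ with $x_i$ in place of $y_j$. The output gate for position $i$ of the selection puts $x_i$ into the answer predicate.

By induction along the two passes and along each circuit, exactly the correct predicate of each pair is derived wherever the case applies. Every rule has size $O(w)$ and is quasi-guarded by $\bag(v,\bar x)$.
\end{proof}

\section{Programs of Optimal Size}
\label{sec:work}

We start with 3-Colorability, where the two theorems apply directly. For PRIMALITY, we prove the lower bounds for the decision problem and the upper bound for the enumeration problem.

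\subsection{The 3-Colorability Problem}

\begin{theorem}\label{thm:col}
Every monadic program deciding 3-Colorability for width $w$ has size $\Omega(3^w/w)$, even if the decomposition is always a path. There is a quasi-guarded monadic program of size $O^*(3^w)$.
\end{theorem}

\begin{proof}
For the upper bound, let $\mathit{up}(s)$ list the colorings of the bag which extend to the graph induced by the subtree at $s$, as in \cite{GPW}. The lists are updated by scanning and sorting in time $O^*(3^w)$. Apply Theorem~\ref{thm:compile}.

For the lower bound we exclude colorings one at a time, as in \cite{LMS,CRRS}. Let $k=w-6$ and $M=\{1,2,3\}^k$. The terminals are $x_1,\dots,x_k$ and a triangle $p_1,p_2,p_3$. We name the colors so that $p_i$ has color $i$. To exclude a coloring $c\in M$ of $x_1,\dots,x_k$, let $z_i=x_i$ if $c_i=3$. Otherwise let $z_i$ be a new vertex adjacent to $x_i$ and $p_{3-c_i}$. In both cases $z_i$ can avoid color $3$ iff $x_i$ does not have color $c_i$. Add an odd cycle of length $k+1$ or $k+2$. Join its $i$-th vertex to $z_i$ for $i\leq k$, and its remaining vertices to $p_3$. This leaves a list of two colors for each vertex of the cycle. An odd cycle can be colored from such lists iff they are not all equal. Hence exactly the coloring $c$ is excluded.

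Besides the terminals, a bag needs only the first vertex of the cycle, two consecutive vertices of the cycle, and one $z_i$. Let $G_\alpha$ be the gadget which excludes all $c\notin\alpha$ in turn. Then $G_\alpha\bowtie_hG_\beta$ is 3-colorable iff $\alpha\cap\beta\neq\emptyset$. Apply Lemma~\ref{lem:gadget} and Theorem~\ref{thm:corridor} with $h=|\PP|$.
\end{proof}

\subsection{The Primality Decision Problem}

In this subsection $k=w-4$, the terminals are $a$ and the $k$ members of a set $Z$, and $a$ is the attribute to be tested.

\begin{theorem}\label{thm:lower}
Every monadic program deciding PRIMALITY for width $w$ has size $\Omega(B(w-4)/w^4)=\Omega^*(w!/(\ln2)^w)$, even if the decomposition is always an rhs-closed path.
\end{theorem}

\begin{proof}
For schedules $\sigma_1,\dots,\sigma_q$ on $Z$ we define a gadget in which the set $Y$ of (\ref{eq:prime}) switches on at most one of the sets $I(\sigma_j)$. It has new attributes $y_j,u_j$ for $1\leq j\leq q$ and the following FDs:
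\begin{enumerate}
\item[(i)] $z\to a$ for all $z\in Z$;
\item[(ii)] $\{a,y_j\}\cup X\to z$ for every FD $X\to z$ in $I(\sigma_j)$;
\item[(iii)] $y_j\to u_j$ and, for $j>1$, $u_{j-1}\to u_j$ and $u_{j-1}y_j\to a$;
\item[(iv)] $Z\to y_j$.
\end{enumerate}
We treat $j=1,\dots,q$ in turn, keeping $u_{j-1},y_j,u_j$ in the bag while the FDs are added and removed one at a time. This is a decomposition as required for a gadget.

Take $M$ from Lemma~\ref{lem:identity}. Let $G_\alpha$ be the gadget for the schedules $\sigma\in\alpha$, and $H_\beta$ the gadget for the schedules $\bar\rho$ with $\rho\in\beta$. We mark the copy of $a$ in row $0$ of $G_\alpha\bowtie_hH_\beta$. Closed sets do not separate the copies of a terminal, so we identify these copies. We claim that $a$ is prime iff $\alpha\cap\beta\neq\emptyset$.

Let $\sigma\in\alpha\cap\beta$. In each gadget, put $y_j,u_j,u_{j+1},\dots,u_q$ into $Y$, where $j$ is the index of $\sigma$ or $\bar\sigma$, respectively. This set is closed and avoids $a$. After adding $a$, the FDs (ii) derive $Z$, since $I(\sigma)\cup I(\bar\sigma)$ is complete. Then (iv) and (iii) derive the remaining attributes.

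Conversely, let $Y$ be as in (\ref{eq:prime}). By (i) it avoids $Z$, and by (iii) it contains at most one $y_j$ of each gadget. Let $I$ be the union of the at most two corresponding sets $I(\sigma_j)$. If some $C\subsetneq Z$ were closed under $I$, then $Y\cup\{a\}\cup C$ would be closed under (i)--(iv), contradicting (\ref{eq:prime}). So $I$ is complete. Since all schedules in $M$ use both labels, both gadgets must contribute to $I$. Thus $I=I(\sigma)\cup I(\bar\rho)$ with $\sigma\in\alpha$ and $\rho\in\beta$, and Lemma~\ref{lem:identity} gives $\sigma=\rho$.

The bound now follows from Lemma~\ref{lem:gadget} and Theorem~\ref{thm:corridor}.
\end{proof}

Before matching this bound, we show that programs of the usual form cannot match it. Call a monadic program \emph{automaton-like} if it has only rules of the following two kinds. A \emph{transition} has a head $Q(v)$. Its variables are bound by $\child_i$ and $\bag$ atoms to the node $v$, its children and the entries of their bags. It has at most one intensional body atom for each child, and no others. A \emph{final rule} is $\success\leftarrow\mathit{root}(v),Q(v)$, possibly with extensional literals on $v$ and its bag. The decision programs of \cite[Section 5]{GPW} have this form once their set arguments and auxiliary predicates are expanded.

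\begin{theorem}\label{thm:automaton}
Every automaton-like program deciding PRIMALITY for rhs-closed decompositions of width $w$ has $\Omega^*(w!/(\ln1.5)^w)$ rules.
\end{theorem}

\begin{proof}
Consider the ordered partitions $\pi=(P_1,\dots,P_r)$ of $Z$ with labels from $\{1,2,3\}$, where adjacent blocks have different labels. A partition with $r$ blocks has $\frac32\cdot2^r$ such labellings. Ordered partitions weighted by $2^r$ have the exponential generating function $1/(3-2e^x)$, whose only dominant singularity is a simple pole at $\ln1.5$. So there are $\Theta(k!/(\ln 1.5)^k)$ choices of $\pi$.

For $i=1,2,3$, let $G_i(\pi)$ be the gadget with the FDs $z\to a$ for $z\in Z$, and $\{a\}\cup P_{<j}\to z$ for each $z$ in a block $P_j$ labelled $i$. Given $\pi_1,\pi_2,\pi_3$, glue the gadgets $G_i(\pi_i)$ along their terminals. Normalize their paths as in Lemma~\ref{lem:gadget}, and attach them to a branch node $s$ with a fixed bag. The third path leads from the root to $s$, and the other two start at the children of $s$. By (\ref{eq:prime}), $a$ is prime iff it determines all of $Z$. This is the case if $\pi_1=\pi_2=\pi_3=\pi$. Fix a derivation tree of $\success$ for this input. It applies at most one transition at each node. Assign to $\pi$ the transition applied at $s$, or ``none''.

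Suppose that $\pi$ and $\rho$ are assigned the same value. A transition at $s$ sees only $s$, its children and their common bag, which are the same in all inputs. So the parts of the two derivations on the three paths can be combined freely. Hence $a$ is prime for all eight choices $\pi_i\in\{\pi,\rho\}$.

If some $z$ had label $i$ in $\pi$ and label $j\neq i$ in $\rho$, then choosing $\pi_i=\rho$ and $\pi_j=\pi$ would leave no FD for $z$. So the labels agree. Now let $y$ and $z$ have labels $i\neq j$. If $y$ preceded $z$ in $\pi$ and followed it in $\rho$, then under the same choice each of the two could be derived only after the other. So differently labelled elements are ordered alike. As in Lemma~\ref{lem:identity}, this implies $\pi=\rho$. The assignment is therefore injective.
\end{proof}

\subsection{The Primality Enumeration Problem}

A \emph{piece} is a schema $(R,F)$ with an rhs-closed set of \emph{boundary} elements, consisting of attributes $\At$ and FDs $\Fd$. The other elements are \emph{inner}. The left-hand side of a boundary FD may still grow. We therefore work with the closure $\cl(X)$ of $X$ under the inner FDs only.

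\begin{definition}
A \emph{state} of a piece is a triple $(Y_0,K,\pi)$ with $Y_0\subseteq\At$ and $K\subseteq\Fd$. Here $\pi=(P_1,\dots,P_r)$ is an ordered partition of $\At\setminus Y_0$ whose blocks are labelled $\lin$, $\lout$ or by an FD $f\in\Fd$. A block labelled $f$ equals $\{\rhs(f)\}$, and adjacent blocks have different labels.
\end{definition}

States are coarser versions of the arguments of the predicate $\mathit{solve}$ in \cite{GPW}. The set $Y_0$ is the part of $Y$ on the boundary, and $K$ holds the FDs already known not to fire on $Y$. A label tells whether a block is derived by inner FDs, is left to the rest of the schema, or is derived by the boundary FD $f$.

The blocks labelled by FDs cut $\pi$ into possibly empty schedules $\sigma_1,\dots,\sigma_p$ on sets $Z_1,\dots,Z_p$. The \emph{frame} of $\pi$ is the sequence of these sets and of the FDs between them. Whenever we delete an attribute from a state or change a label, we drop empty blocks and merge adjacent blocks with equal labels.

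Pieces are built from the empty piece by six operations. Along with a piece we compute a \emph{table}, which is a set of states. The table of the empty piece contains its only state. Below, $T$ is the table before the operation.
\begin{enumerate}
\item[(1)] \emph{Add a new boundary attribute $b$, occurring in no FD.} Take all states in which $b$ lies in $Y_0$ or in an $\lout$-block, and which belong to $T$ after deleting $b$.
\item[(2)] \emph{Add a new boundary FD $f$ with $\lhs(f)=\emptyset$ and $\rhs(f)\in\At$.} Take all states with $f\notin K$ which belong to $T$ after changing the label $f$, if present, to $\lout$.
\item[(3)] \emph{Add $b\in\At$ to the left-hand side of $f\in\Fd$.} Discard the states of $T$ in which $f$ is a label and $b$ lies in its block or in a later one. In the other states, add $f$ to $K$ if $b\notin Y_0$.
\item[(4)] \emph{Make $f\in\Fd$ inner.} Keep the states of $T$ with $\rhs(f)\in Y_0$ or $f\in K$. Remove $f$ from $K$ and change the label $f$, if present, to $\lin$.
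\item[(5)] \emph{Make $b\in\At$ inner, where $b$ is not the right-hand side of a boundary FD.} Keep the states of $T$ in which $b$ lies in $Y_0$ or in an $\lin$-block, and delete $b$.
\item[(6)] \emph{Unite two pieces which have the same boundary and are otherwise disjoint.} A boundary FD must have the same right-hand side in both, and its left-hand sides are united. For each choice of $Y_0$, a frame and $K',K''\subseteq\Fd$, let $T'$ be the set of tuples of schedules which occur with $Y_0$, this frame and $K'$ in the first table. Define $T''$ likewise from $K''$ and the second table. Take all states given by $Y_0$, $K'\cup K''$, this frame and a tuple in $T'*T''$.
\end{enumerate}

We enclose the table between two sets of states, one defined by linear orders and one by closures.

A \emph{witness} for a piece is a triple $(Y,<,U)$ with the following properties. We have $\cl(Y)=Y$, and $<$ is a linear order on $R\setminus Y$. The FDs in $U\subseteq F$ have distinct right-hand sides outside $Y$, and these include all inner attributes outside $Y$. For $f\in U$, all attributes in $\lhs(f)\setminus Y$ are smaller than $\rhs(f)$. The \emph{state of the witness} has
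\begin{equation}\label{eq:YK}
Y_0=Y\cap\At\qquad\text{and}\qquad K=\{f\in\Fd\mid\lhs(f)\not\subseteq Y\}.
\end{equation}
To obtain $\pi$, list $\At\setminus Y$ in the order $<$. Label $b$ by $f$ if $b=\rhs(f)$ for a boundary FD $f\in U$, by $\lin$ if this holds for an inner FD in $U$, and by $\lout$ otherwise. Then merge adjacent elements with equal labels.

A set $Y\subseteq R$ \emph{supports} a state if (\ref{eq:YK}) holds, $\cl(Y)=Y$, $\cl(Y\cup\At)=R$, and the sets $S_i=\cl(Y\cup P_{<i})$ satisfy
\begin{equation}\label{eq:support}
P_i\subseteq S_i\ \text{ if $P_i$ is labelled }\lin,\qquad
\lhs(f)\subseteq S_i\ \text{ if $P_i$ is labelled }f.
\end{equation}
Condition (\ref{eq:support}) also makes sense if adjacent blocks have the same label. It holds before merging such blocks iff it holds afterwards, because $P_i\subseteq S_i$ implies $S_{i+1}=S_i$.

\begin{lemma}\label{lem:correct}
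However a piece is built, (a) its table contains the state of every witness, and (b) every state in its table is supported by some set.
\end{lemma}

\begin{proof}
We use induction on the construction. Both claims hold for the empty piece.

\smallskip\noindent
(1) For (a), the attribute $b$ is no right-hand side, so it lies in $Y$ or is labelled $\lout$. Deleting it gives a witness for the old piece. For (b), take the old supporting set and add $b$ if $b\in Y_0$. An $\lout$-block imposes no condition, and (\ref{eq:support}) survives if $b$ splits a block.

\smallskip\noindent
(2) For (a), we have $f\notin K$, and removing $f$ from $U$ gives a witness for the old piece. For (b), the same set works, since $\cl$ is unchanged and $\lhs(f)=\emptyset$.

\smallskip\noindent
(3) For (a), a witness for the new piece is one for the old piece. If $f\in U$ and $b\notin Y$, then $b<\rhs(f)$, so its old state is not discarded. For (b), the same set works: if $f$ labels $P_i$, then $b\in Y_0\cup P_{<i}\subseteq S_i$. In both claims, $K$ is updated according to (\ref{eq:YK}).

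\smallskip\noindent
(4) A set $Y$ satisfying (\ref{eq:YK}) in the old piece is closed under $f$ iff $\rhs(f)\in Y_0$ or $f\in K$. Hence a witness for the new piece is a witness for the old piece whose state is kept, which gives (a). For (b), the old supporting set remains closed and all closures can only grow. If $f$ labelled $P_i$, then $\lhs(f)\subseteq S_i$ now implies $P_i\subseteq S_i$.

\smallskip\noindent
(5) For (a), a witness for the new piece is one for the old piece. If $b\notin Y$, then $b$ is the right-hand side of an FD in $U$. This FD is inner, so $b$ is labelled $\lin$. For (b), the same set works. This is clear if $b\in Y_0$. If $b$ lies in the $\lin$-block $P_i$, then $b\in S_i$, so deleting $b$ changes neither the later sets $S_j$ nor $\cl(Y\cup\At)$.

\smallskip\noindent
(6) For (a), restrict the witness to the two pieces. Every FD whose right-hand side is inner in one piece is an inner FD of that piece, so both restrictions are witnesses. The three states have the same $Y_0$ and the same frame, and $K=K'\cup K''$. Let $\sigma'_j,\sigma''_j,\sigma_j$ be their schedules on $Z_j$. Given $C\subsetneq Z_j$, let $z$ be the $<$-least element of $Z_j\setminus C$. It is labelled $\lin$ in one of $\sigma'_j$, $\sigma''_j$, $\bar\sigma_j$. The corresponding FD for $z$ has only smaller elements of $Z_j$ on its left, so $C$ is not closed under it. Hence $I(\sigma'_j)\cup I(\sigma''_j)\cup I(\bar\sigma_j)$ is complete, and the state of the witness is in the table.

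For (b), let a state arise from two states supported by $Y'$ and $Y''$, and put $Y=Y'\cup Y''$. The two sets agree on $\At$, and every inner FD lies in one piece. So $\cl(Y)=Y$, and (\ref{eq:YK}) holds with $K=K'\cup K''$. Closures in the union contain the closures in either piece. This gives $\cl(Y\cup\At)=R$. It also gives (\ref{eq:support}) for the blocks labelled by FDs, since the same attributes precede such a block in all three states.

It remains to consider an $\lin$-block $P_i$, say in $\sigma_j$. Put $C=S_i\cap Z_j$. The set $S_i$ is closed under all inner FDs and contains $Y$ and all blocks before $Z_j$. By (\ref{eq:support}) for the two given states, $C$ is therefore closed under $I(\sigma'_j)$ and $I(\sigma''_j)$. Suppose that $P_i\not\subseteq S_i$. Then $P_i$ is the first block of $\bar\sigma_j$ not contained in $C$, and there it is labelled $\lout$. By (\ref{eq:closed}), the proper subset $C$ of $Z_j$ is also closed under $I(\bar\sigma_j)$. This contradicts completeness.
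\end{proof}

\begin{lemma}\label{lem:time}
An operation on pieces with at most $k$ boundary attributes and at most $m$ boundary FDs can be carried out on the tables in time $16^mB(k)\,(k+m+2)^{O(1)}$.
\end{lemma}

\begin{proof}
There are at most $2B(k)$ choices of $Y_0$ and the ordered partition. There are at most $2^m$ choices of the FDs used as labels, and each of these FDs determines its block. The remaining labels are fixed by one bit for each of at most $m+1$ schedules. So there are at most $4^{m+1}B(k)$ pairs $(Y_0,\pi)$, and at most $2^m$ times as many states. Operations (1)--(5) need a constant number of scans and sorts of the table or of the list of all states. In operation (6), fix one of the at most $4^m$ pairs $K',K''$. By Lemma~\ref{lem:join}, the total time for all $Y_0$ and all frames is the number of pairs $(Y_0,\pi)$ times a polynomial.
\end{proof}

\begin{theorem}\label{thm:upper}
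For rhs-closed decompositions of width $w$, the set of prime attributes is defined by a quasi-guarded monadic program of size $O^*(w!/(\ln2)^w)$.
\end{theorem}

\begin{proof}
We give a two-pass scheme. Each node $s$ defines two pieces whose boundary is the bag of $s$. One is induced by the bags in the subtree at $s$. The other is induced by the bag of $s$ and the bags outside this subtree. Let $\mathit{up}(s)$ and $\mathit{down}(s)$ be tables for these pieces, with boundary elements named by their positions in the bag.

The first piece at a leaf and the second piece at the root are built by operations (1)--(3). A permutation only renames positions. At a replacement, passed in either direction, we make the departing element inner by (4) or (5). We then add the arriving element and its incidences with the bag by (1)--(3). These operations are applicable because both bags are rhs-closed. They suffice because, within the new piece, the arriving element occurs in no other bag. At a branch node $s$ with children $s_1,s_2$, operation (6) gives $\mathit{up}(s)$ from $\mathit{up}(s_1)$ and $\mathit{up}(s_2)$. It also gives $\mathit{down}(s_i)$ from $\mathit{down}(s)$ and $\mathit{up}(s_{3-i})$.

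To test an attribute $a$ in the bag of $s$, unite the two pieces at $s$. Then make all FDs inner, followed by all attributes other than $a$. The result is the whole schema with boundary $\{a\}$, so $\cl(X)=X^+$. We select $a$ iff the table contains the state with $Y_0=K=\emptyset$ and the single $\lout$-block $\{a\}$. If it does, then the set given by Lemma~\ref{lem:correct}(b) satisfies (\ref{eq:prime}). Conversely, let $Y$ satisfy (\ref{eq:prime}). Order $R\setminus Y$ by a derivation from $Y\cup\{a\}$, with $a$ first, and let $U$ be the set of FDs used. This is a witness with the required state, so Lemma~\ref{lem:correct}(a) applies.

In every operation the boundaries have at most $k$ attributes and $m$ FDs, for some $k,m$ with $k+m\leq w+1$. Since $B(w+1)\geq m!\,B(k)$ and $16^m/m!$ is bounded, Lemma~\ref{lem:time} gives time $O^*(B(w))$. Now apply Theorem~\ref{thm:compile}.
\end{proof}

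\begin{corollary}\label{cor:main}
For rhs-closed decompositions of width $w$, the smallest monadic programs for the PRIMALITY decision and enumeration problems have size $\Theta^*(w!/(\ln2)^w)$. For arbitrary normalized decompositions of width $w$, they have size $w!\,2^{\Theta(w)}$. Both statements remain true if the programs must be quasi-guarded.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, only the upper bound for arbitrary decompositions is left. Split each FD $f\colon X\to b$ into $f\colon X\to b_f$ and $b_f\to b$, with a new attribute $b_f$. This preserves the primality of every $a\in R$. Indeed, if $Y$ satisfies (\ref{eq:prime}) in the old schema, then its closure does so in the new one. If $Y$ satisfies (\ref{eq:prime}) in the new schema, then $Y\cap R$ does so in the old one, because an attribute $b_f\in Y$ only derives an attribute which is already in $Y$.

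The two-pass scheme can work on the new schema while reading the old one. It keeps $b_f$ on the boundary as long as $f$ is in the bag. When $f$ and $b$ come together in a bag, it adds $b_f\to b$ and makes this FD inner at once. Several copies of this FD may arise, which does no harm. The boundaries are rhs-closed and have at most $w+1$ attributes and $w+2$ FDs. Lemma~\ref{lem:time} and Theorem~\ref{thm:compile} give size $O^*(16^wB(w))$.
\end{proof}

\noindent\emph{Discussion.}
On a bag of $w+1$ attributes, the branch rule of \cite{GPW} ranges over all linear orders. For each attribute it also records whether it is derived in the first subtree, in the second, or in neither. This accounts for $3^{w+1}(w+1)!$ monadic rules. By Theorem~\ref{thm:automaton}, no choice of states brings the base below $1/\ln 1.5$ as long as each rule combines one fact from each child. The program of Theorem~\ref{thm:upper} uses the freedom of datalog to derive intermediate facts at a node from many facts at its children. For PRIMALITY on rhs-closed decompositions, this freedom saves a factor of $\Omega(1.7^w)$ over every automaton-like program.

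\section{Conclusion}
\label{sec:concl}

We have determined, up to polynomial factors, the size of the smallest monadic datalog programs for the two problems studied in \cite{GPW}. It is $3^w$ for 3-Colorability and $w!/(\ln2)^w$ for PRIMALITY on rhs-closed decompositions. Since the new program is quasi-guarded, it computes all prime attributes from such a decomposition in time $O^*(w!/(\ln2)^w)\cdot|\A_{td}|$. The hidden factor is large, and we make no claim about small widths. The lower bounds concern program size, with negation as in Section~\ref{sec:datalog}. They do not bound the running time of arbitrary algorithms.

For decompositions that are not rhs-closed, Corollary~\ref{cor:main} determines the factorial term but leaves the base of the exponential term open. It would be interesting to know whether this base is again $1/\ln2$.

\end{document}
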